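# Screening as Prediction: Lower Bounds for Affine and Compressed Dynamic Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent framework for dynamic mechanism design obtains global convergence guarantees by searching an affinely parameterized class of direct mechanisms. We show that such a class cannot in general be both small and approximately optimal, even for one buyer with exogenous Markov types. The class may depend on the type process, but is fixed before the seller's costs.

For each $K=2^r+4\ge 8$, we construct a $K$-type chain on which earning a constant fraction of the optimal profit over $T$ undiscounted periods, for all time- and type-dependent costs, requires dimension $\Omega((K-5)^{T-1})$. A lookup table of all histories has dimension $O(K^{T+1})$. Exponential dimension can be necessary even when types two periods apart are independent. With costs that depend only on time, and a participation constraint for each of $k$ initial types, dimension linear in $T$ guarantees a $1/k$ fraction of the optimum, and any larger constant can require exponential dimension. Finally, with type-dependent costs, even a nonlinear mechanism tailored to the instance can need $2^{\Omega(K)}$ memory states. All bounds are unconditional and tolerate small exploitability.

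## 1 Introduction

In *dynamic mechanism design*, outcomes may depend on every report made so far, so a mechanism is an exponentially large object. Computational methods therefore search a smaller class. They may *compress* the report history, and they may make outcomes *affine* in the parameters so that the search becomes convex.

*Mechanism Design as Inverse Games* (MDIG, 2026) uses both restrictions. Its Theorem 4.1(a) assumes fixed compression maps and regularity conditions, and finds an approximate stationary point of a penalized objective in polynomially many iterations. Its Theorem 4.1(b) finds an approximate global solution when the class is affine and the environment is a *contextual bandit*: types evolve exogenously, and rewards are affine in the current outcome and independent of earlier outcomes. This solution is global within the class. We ask whether a well-chosen small class can make it approximately optimal among all mechanisms.

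Earlier work leaves this open. In the two-type model of Battaglini (2005), the optimal contract has a very small state. In general, a vector of promised utilities is a sufficient state for one agent (Fernandes & Phelan, 2000). On the negative side, Zhang & Conitzer (2021) show that memoryless mechanisms can be arbitrarily suboptimal, and that approximation within $7/8+\varepsilon$ is NP-hard for long horizons. Neither negative result gives a size bound for a fixed type process.

We show that the answer is no, by reducing prediction to screening. An *insider* can imitate an *outsider* perfectly, but his value for a final prize depends on a statistic of the history that the outsider's type does not record. To sell to the outsider without attracting the insider, the mechanism must predict this statistic. The seller's costs determine which statistic it is.

**Contribution.** Section 3 develops the reduction. All our instances are contextual bandits with one buyer. Section 4 treats affine classes fixed before the time-varying costs, and Section 5 treats compression. Without discounting, the results are as follows.

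1. With MDIG's ex-ante participation constraint and type-dependent costs, a constant approximation can require dimension $\Omega((K-5)^{T-1})$ for $K=2^r+4\ge8$ types. The base of the exponent cannot exceed $K$ (Theorem 4.1).
2. With type-independent costs and the interim participation constraint of Pavan et al. (2014), the best worst-case ratio of subexponential classes is exactly $1/k$, where $k$ is the number of initial types (Theorem 4.2).
3. In the first setting, linear dimension suffices if types are independent over time. Dependence between adjacent periods alone can force exponential dimension (Theorem 4.3).
4. In the first setting, a constant approximation can require $\Omega(K)$ bits of memory, for any parameterization and even when the instance is known. For bounded rewards and constant additive error in profit and incentives, this is tight up to a logarithmic factor (Theorem 5.1).

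## 2 PRELIMINARIES

Proofs are collected in Appendix B.

**Environment.** A seller offers $m$ goods to one buyer at dates $0\le\tau<T$. An instance consists of:

- A horizon $T\le\infty$ and a discount factor $\gamma\in(0,1]$, with $\gamma<1$ if $T=\infty$.
- A *type process*: a set of $K$ types, an initial distribution $\omega$, a time-homogeneous Markov kernel $F$, and values $v_j(t)\ge0$.
- A *cost schedule* $c_j^\tau(t)\ge0$. It is *type-independent* if it does not depend on $t$.

An outcome is an allocation $x\in[0,1]^m$ and a payment $p$. When the true type is $t$, the buyer receives $v(t)\cdot x-p$ and the seller receives $p-c^\tau(t)\cdot x$. These instances satisfy MDIG's contextual-bandit condition (its Assumption 4).

**Mechanisms.** A direct mechanism $g$ maps each report history $\hat t^\tau=(\hat t_0,\dots,\hat t_\tau)$ to an outcome. Each mechanism has bounded payments, but there is no common bound. Let $\Pi$ and $U$ be the expected discounted payoffs of the seller and the buyer under truthful reporting. The *exploitability* $\varphi\ge0$ is the supremum of the buyer's gain over all reporting strategies.

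A mechanism is *Bayesian incentive compatible (BIC)* if $\varphi=0$. It is *ex-ante individually rational (IR)* if $U\ge0$, and *interim IR* if this holds conditional on each initial type. The optimal profit is the supremum of $\Pi$ over mechanisms that are BIC and satisfy the relevant IR constraint.

Our benchmarks have a stronger property. A mechanism is *rent-free* if, on every type path, truthful reporting gives the buyer zero at every date and no report sequence gives him a positive discounted total. Rent-free mechanisms are BIC and interim IR.

**Affine classes.** A class $\{g^\theta:\theta\in\Theta\}$ is *affine* if $\Theta$ is a compact convex subset of a Hilbert space of dimension $d\le\infty$ and $\theta\mapsto g^\theta(h)$ is continuous and affine for every history $h$. Let $\Lambda\le\infty$ be the least common Lipschitz constant of the maps $\theta\mapsto x_j^\theta(h)$. The *size* of the class is
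$$W=\min\{d+1,\ (1+\Lambda\operatorname{diam}\Theta)^2\}.$$
The second term covers kernel classes. It is relevant because iteration bounds for gradient methods depend on diameters and Lipschitz constants.

A *table* is an affine class that stores one outcome for each value of some function of the history. Its payments lie in a sufficiently large bounded interval. For $K\ge2$ and finite $T$, the table of all histories has dimension at most $2(m+1)K^T$.

**Compression.** A mechanism has *$M$ memory states* if, at every date $\tau$, its outcome depends only on $\hat t_\tau$ and a statistic $\Phi_\tau(\hat t^{\tau-1})$ with at most $M$ values. The mechanisms we construct update this statistic recursively. Our lower bounds do not require that.

## 3 SCREENING AS PREDICTION

**Three kinds of goods.** In our constructions, values lie in $[0,H]$ and each cost is $0$, $H$ or $2H$. We call good $j$ *free*, a *test*, or *closed* for $(\tau,t)$ according to these three values of $c^\tau_j(t)$. Only free goods create surplus. Tests let the seller check a claim: selling a test at price $H$ costs a buyer nothing if he values it at $H$, and costs him $H$ if he values it at zero.

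A *group* $E$ is a set of initial types with positive probability. Write $\Pi_E,U_E,\varphi_E$ for the quantities above conditional on $E$. Under truthful reporting and conditional on $E$, let $Q_E$ be the expected discounted value of allocated free goods. Let $D_E$ be $H$ times the expected discounted allocation of closed goods. Then
$$\Pi_E+U_E\le Q_E-D_E.\tag{1}$$

**Imitation.** Group $E'$ *imitates* group $E$ if it has a randomized reporting strategy such that, conditional on $E'$:

- the report path has the law of the type path conditional on $E$;
- $v_j(t_\tau)\ge v_j(\hat t_\tau)$ whenever $j$ is a test for $(\tau,\hat t_\tau)$.

Let $\hat Q$ be the imitator's expected discounted true value from goods that are free for his reports.

**Lemma 3.1.** *If $E'$ imitates $E$, then every mechanism satisfies*
$$U_{E'}+\varphi_{E'}\ge U_E-D_E-Q_E+\hat Q.$$

**Insider instances.** An *insider instance* has $H=4$, a date $1\le L<T$, and two groups of probability $1/2$, outsiders and insiders. The two groups move within disjoint sets of types. Every good is closed for insider types. The only free good for outsiders is a *prize* at date $L$, which they value at $1$. Finally, insiders imitate outsiders.

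**Lemma 3.2.** *In an insider instance, let $w$ be the insider's value for the prize at date $L$, and let $x_*$ be his allocation of it when he imitates. Every mechanism satisfies*
$$\Pi+U\le\gamma^L\,\mathbb E[(1-w/2)\,x_*]+\varphi .$$

In our instances $w$ is uniform on $\{0,4\}$, so $1-w/2$ is an unbiased sign. The mechanism earns profit only to the extent that it predicts this sign. The next lemma is the standard obstacle to prediction by linear models (see Kamath et al., 2020).

**Lemma 3.3.** *Let $h$ be a random history of fixed length, let $j(h)$ be a good, and let $(\xi_s)_{s\in S}$ be orthonormal functions of $h$. For any members $(g^{\theta_s})_{s\in S}$ of an affine class of size $W$, the functions $f_s(h)=x^{\theta_s}_{j(h)}(h)$ satisfy*
$$\frac1{|S|}\sum_{s\in S}\big|\mathbb E[\xi_sf_s]\big|\le\sqrt{W/|S|}.$$
*The same bound holds for any $[0,1]$-valued functions $f_s$ in a linear space of dimension $W$.*

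## 4 AFFINE MECHANISM CLASSES

Fix a date $1\le L<T$. In an undiscounted problem one can take $L=T-1$. With an infinite horizon and $\gamma\ge1/2$, taking $L=\lfloor1/(1-\gamma)\rfloor$ keeps $\gamma^L\ge1/4$.

**The type process $\mathcal C(k,q,r)$.** Let $k,r\ge2$ and let $q$ be prime. Choose a set $\Sigma$ of $R=(q^r-1)/(q-1)$ nonzero, pairwise non-proportional linear forms on $\mathbb F_q^r$. Put $H=q^{2(k-1)}$.

- *Levels.* The buyer has a permanent level $\ell\in\{0,\dots,k-1\}$, with $\Pr(\text{level}\ge\ell)=q^{-\ell}$.
- *Types.* A level-$\ell$ type has shocks $e_1,\dots,e_\ell\in\mathbb F_q$ and sums $y_1,\dots,y_\ell\in\mathbb F_q$. If $\ell<k-1$, it also has a vector $z\in\mathbb F_q^r$.
- *Transitions.* These coordinates start at zero, so there are $k$ initial types. At each later date, the shocks and $z$ are redrawn independently and uniformly, and each new $e_j$ is added to $y_j$.
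- *Ordinary goods.* There is a good $(j,\sigma,a)$ for each $1\le j<k$, $\sigma\in\Sigma$ and $a\in\mathbb F_q$. It is worth $H$ if $j\le\ell$ and $a=e_j$, or if $j=\ell+1$ and $a=\sigma(z)$. Otherwise it is worth zero.
- *Prize.* The prize is worth $q^{2\ell}$ if $y_1=\dots=y_\ell=0$, and zero otherwise.

This process does not depend on $L$, $T$ or $\gamma$.

**The cost schedules.** For $s=(s_1,\dots,s_L)\in\Sigma^L$, the goods $(j,s_\tau,a)$ are tests at date $\tau\in\{1,\dots,L\}$, and the prize is free at date $L$. Everything else is closed. These schedules are type-independent.

### 4.1 Ex-Ante Participation

With type-independent costs and ex-ante IR, the seller extracts all surplus by selling at cost for an entry fee. A lower bound under ex-ante IR must therefore let the seller's reward depend on the type, as MDIG's general model does. We take $k=q=2$ and close every good for level $1$.

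**Theorem 4.1.** *Let $r\ge2$ and $K=2^r+4$. The $K$-type process $\mathcal C(2,2,r)$ has a family of time- and type-dependent cost schedules with the following properties.*

*(a) Each schedule admits a rent-free mechanism with three memory states and profit $\gamma^L/4$.*

*(b) For every affine class of size $W$, there is a schedule under which every member satisfies*
$$\Pi+U\le\gamma^L\sqrt{W/(K-5)^L}+\varphi .$$

Suppose that, for every schedule, the class contains an ex-ante IR mechanism that earns a fraction $\rho$ of the optimum and has exploitability at most $\rho\gamma^L/8$. Then
$$W\ge(\rho/8)^2\,(K-5)^L.\tag{2}$$
For $L=T-1$, compare this with the table of all histories, whose dimension here is at most $4K^{T+1}$. The theorem has three further consequences.

**The penalized objective.** At profit target $\delta$, MDIG minimizes $|\Pi-\delta|+\alpha\varphi+\beta|U|$. For $\delta=\gamma^L/4$, the mechanism in (a) attains zero. For $\alpha,\beta\ge1$, the objective is at least $\delta-(\Pi+U-\varphi)$. Under the schedule in (b), it therefore exceeds or equals $\gamma^L\big(1/4-\sqrt{W/(K-5)^L}\big)$ throughout the class.

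**Fixed compression maps.** Suppose that a statistic with $M$ values is chosen before the costs, with an arbitrary network on top of it. The possible prize allocations at date $L$ lie in a linear space of dimension $MK$. By the last sentence of Lemma 3.3, the proof of (2) applies with $W=MK$. Such a statistic must therefore retain about $L\log_2(K-5)$ bits, while the history itself has $L\log_2K$.

**Indirect mechanisms.** The mechanism in (a) remembers the initial group and a running parity. Ask the buyer to append this parity to his report, and fine him $4$ whenever his claim is not the correct update of his previous claim. The prize yields him at most $3$, so a false update never pays. The outcome now depends only on the date, the first message and the last two messages. For finite $T$, one table of dimension $O(mTK^3)$ thus earns $\gamma^L/4$ on every schedule. Restricting to direct mechanisms can therefore increase the required dimension exponentially.

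### 4.2 Type-Independent Costs

We now use the unmodified schedules and require interim IR.

**Theorem 4.2.** *Consider $\mathcal C(k,q,r)$ with its $R^L$ time-varying, type-independent cost schedules.*

*(a) Each schedule admits a rent-free mechanism with profit $\gamma^L\big(1+(k-1)(1-1/q)^2\big)$.*

*(b) For every affine class of size $W$, there is a schedule under which every interim IR member satisfies*
$$\Pi\le\gamma^L\Big(1+k\sqrt{qW/R^L}\Big)+2\varphi .$$

*(c) Conversely, let $T$ be finite and take any type process with $k$ initial types. One table of dimension at most $(m+1)TK^2$ contains, for every type-independent schedule, a BIC and interim IR mechanism earning at least $1/k$ of the optimum.*

The profit in (a) tends to $k\gamma^L$ as $q$ grows. Hence, for every $\varepsilon>0$, there is a fixed type process on which a ratio of $1/k+\varepsilon$ requires size $\Omega(R^L)$.

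### 4.3 Short-Range Dependence

Levels in $\mathcal C(k,q,r)$ are permanent, so one might expect rapid mixing to remove the obstruction. It does not. The next chain forgets its state completely in two steps, but a misreport can propagate for the whole horizon.

**The type process.** Let $a_\tau\in\mathbb F_3$ for $\tau\ge-1$ and $b_\tau\in\{\pm1\}$ for $\tau\ge0$ be independent and uniform. The type is $t_\tau=(a_{\tau-1},a_\tau,b_\tau)$. Put $H=4$. A type $(a^-,a,b)$ has the following values.

- *Start good* $a'\in\mathbb F_3$ is worth $4$ if $a'-a\in\{0,1\}$, and zero otherwise.
- *Link good* $(\sigma,b',e)\in\{0,1\}\times\{\pm1\}\times\mathbb F_3$ is worth $4$ if $b'=b$ and $e=a-b^\sigma a^-$, and zero otherwise.
- *Prize* $(y,a')\in\{\pm1\}\times\mathbb F_3$ is worth $1$, $0$ or $4$ according as $a'-a$ equals $0$, $y$ or $-y$.

**The cost schedules.** Fix $s\in\{0,1\}^L$. At date $0$, the start good $a'=a$ is a test. At date $\tau\in\{1,\dots,L\}$, the link goods with $\sigma=s_\tau$ are tests. At date $L$, the two prizes with $a'=a$ are free. Everything else is closed.

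**Theorem 4.3.** *In this 18-type process, the types up to date $\tau$ are independent of the types from date $\tau+2$ on. For the time- and type-dependent schedules above:*

*(a) Each schedule admits a rent-free mechanism with six memory states and profit $\gamma^L$.*

*(b) For every affine class of size $W$, there is a schedule under which every member satisfies $\Pi+U\le4\gamma^L\sqrt{W/2^L}+\varphi$.*

*(c) Conversely, let $T$ be finite and take any process whose types are independent across dates. One table of dimension $(m+1)TK$ has, for every cost schedule, the same optimal BIC and ex-ante IR profit as the class of all mechanisms.*

**Remark 1.** In Theorems 4.1 and 4.3, costs can be made time-independent by appending $\min\{\tau,L+1\}$ to the type. This multiplies the number of types by $L+2$. Imitators report the clock truthfully and the benchmark mechanisms ignore it, so parts (a) and (b) hold with the same numerical bounds.

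## 5 COMPRESSED MECHANISMS

The instances above have good mechanisms with constant memory, once the compression map may depend on the costs. We now let everything depend on the instance, and drop affinity.

**Theorem 5.1.** *(a) For every $n\ge2$ and $T>n$, there is an insider instance with $K=6n$ types and $L=n$ that admits a rent-free mechanism with profit $\gamma^n/4$, and in which every mechanism with $M$ memory states satisfies*
$$\Pi+U\le\gamma^n\sqrt{\frac{\ln(2M)}{2n}}+\varphi .$$

*(b) Conversely, let $T$ be finite and let $g$ be BIC and ex-ante IR in a $K$-type instance. Suppose that both parties' one-period rewards lie in $[-B,B]$, for all types and all outcomes of $g$. For every $\varepsilon>0$, there is an ex-ante IR mechanism with at most $\lceil4BT^2/\varepsilon\rceil^{3K}$ memory states, exploitability at most $\varepsilon$, and profit at least $\Pi(g)-\varepsilon$.*

In (a), rewards and transitions depend only on the current type and date. The type takes $\log_2K$ bits to store, yet a constant approximation needs $\Omega(K)$ bits. Retaining the statistics that determine rewards and transitions is therefore not enough to provide incentives. Part (b) is a discretization of the promised-utility method, and shows that $O(K\log(BT/\varepsilon))$ bits suffice.

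## 6 CONCLUSION

Global optimality within an affine class does not give approximate optimality among dynamic mechanisms, unless the class is adapted to the costs or is exponentially large. In the worst case, it must be nearly as large as the table of all histories. Some restriction on adaptation is unavoidable, since a class chosen after the costs could consist of one optimal mechanism.

Our results do not rule out nonlinear architectures that learn their own memory updates. Theorems 4.1(a) and 5.1(b) give a reason to use them. Our chains have zero transition probabilities, and we leave open what happens when all transition probabilities are bounded away from zero. We also leave open whether Theorem 5.1(b) extends to several agents with private reports.

## A ADDITIONAL RELATED WORK

**Complexity of dynamic mechanisms.** Papadimitriou et al. (2016) prove computational hardness for deterministic two-period auctions. Battaglini & Lamba (2019) show that the first-order approach often fails when types are persistent. Promised-utility recursions appear in Fernandes & Phelan (2000) and Zhang & Zenios (2008), and Gan et al. (2023) discretize related value sets. Theorem 5.1(b) follows this approach.

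**Imitation.** Deviations that preserve the law of reports cannot be deterred by payments alone. This idea underlies the work of Rochet (1987) and Rahman (2024), and Lemma 3.1 is an instance of it. Fijalkow et al. (2020) embed an automaton in a process that must match another process's output law. The propagated misreport in Section 4.3 is a finite analogue of the impulse responses of Pavan et al. (2014). Conitzer & Sandholm (2004) identified computational costs of the revelation principle.

**Linear models and communication.** Limits of linear embeddings were studied by Ben-David et al. (2002), and Kamath et al. (2020) treat the orthogonality argument behind Lemma 3.3. Selecting one coordinate from each block of a parity resembles the pattern matrices of Sherstov (2011). Theorem 5.1(a) embeds the index problem of one-way communication (Kremer et al., 1999).

**Positioning.** The closest earlier result is Theorem 4 of Zhang & Conitzer (2021), which separates memoryless from general mechanisms. Theorem 5.1 extends an unbounded separation to $2^{o(K)}$ states, with exogenous types and unrestricted payments. Section 4 gives size bounds for arbitrary affine classes on fixed type processes. The prediction bounds we use are standard. The contribution is the screening problems that force a mechanism to solve these prediction tasks.

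## B OMITTED PROOFS

### B.1 The Reduction

**Proof of Lemma 3.1.** The reports have the law of the type path conditional on $E$. The imitator's payoff is therefore
$$U_E+\mathbb E\sum_\tau\gamma^\tau\sum_j\big(v_j(t_\tau)-v_j(\hat t_\tau)\big)\,x_j(\hat t^\tau).$$
Classify each good by its cost at $(\tau,\hat t_\tau)$. Tests contribute at least zero, closed goods contribute at least $-D_E$, and free goods contribute $\hat Q-Q_E$. A randomized strategy is a mixture of deterministic ones, so this payoff is at most $U_{E'}+\varphi_{E'}$. ∎

**Proof of Lemma 3.2.** Call the groups $O$ and $I$. No good is a test or free for insider types. Outsiders can therefore imitate insiders by simulating an independent insider path. Applying Lemma 3.1 in both directions gives
$$U_O+\varphi_O\ge U_I-D_I,\qquad U_I+\varphi_I\ge U_O-D_O-Q_O+\hat Q .$$
The buyer knows his group at date $0$, so $\varphi=(\varphi_O+\varphi_I)/2$. Adding the inequalities gives $-D_O-D_I\le2\varphi+Q_O-\hat Q$. By (1),
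$$\Pi+U\le\tfrac12(Q_O-D_O-D_I)\le Q_O-\tfrac12\hat Q+\varphi .$$
Finally, $Q_O=\gamma^L\mathbb E[x_*]$ and $\hat Q=\gamma^L\mathbb E[wx_*]$. ∎

**Proof of Lemma 3.3.** Suppose that the $f_s$ lie in a linear space of dimension $N$, and let $P$ be the orthogonal projection onto it in $L^2$. Since $\|f_s\|\le1$, we have $|\mathbb E[\xi_sf_s]|\le\|P\xi_s\|$. Also $\sum_s\|P\xi_s\|^2\le\operatorname{tr}P\le N$. Cauchy–Schwarz bounds the average by $\sqrt{N/|S|}$. For an affine class one can take $N=d+1$.

For the other term in $W$, fix $s_0\in S$. On the convex hull of the $\theta_s$, the allocation is an affine $\Lambda$-Lipschitz function of $\theta$. Its gradient $\psi(h)$ within the affine hull has norm at most $\Lambda$, and
$$f_s(h)=f_{s_0}(h)+\langle\theta_s-\theta_{s_0},\psi(h)\rangle .$$
Hence $|\mathbb E[\xi_sf_s]|\le|\mathbb E[\xi_sf_{s_0}]|+\operatorname{diam}\Theta\cdot\|\mathbb E[\xi_s\psi]\|$. Bessel's inequality gives
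$$\sum_s|\mathbb E[\xi_sf_{s_0}]|^2\le1,\qquad\sum_s\|\mathbb E[\xi_s\psi]\|^2\le\Lambda^2.$$
Cauchy–Schwarz now bounds the average by $(1+\Lambda\operatorname{diam}\Theta)/\sqrt{|S|}$. ∎

### B.2 The Process $\mathcal C(k,q,r)$

For a level-$\ell$ path, let $A_\ell$ be the event that $y_1=\dots=y_\ell=0$ at date $L$. It has probability $q^{-\ell}$. For $\ell<k-1$, define
$$\xi_s=q\cdot\mathbf 1\Big[\sum_{\tau=1}^Ls_\tau(z_\tau)=0\Big]-1 .$$

**Lemma B.1.** *Let $\ell<k-1$.*

*(i) Under the level-$\ell$ law conditioned on $A_\ell$, the functions $\xi_s/\sqrt{q-1}$, $s\in\Sigma^L$, are orthonormal.*

*(ii) Under schedule $s$, level $\ell+1$ imitates level $\ell$. The imitator's prize value at date $L$ is $q^{2\ell+1}\mathbf 1[A_\ell](1+\xi_s)$, evaluated on his reports.*

*Proof.* (i) The vectors $z_1,\dots,z_L$ are independent and uniform, even conditional on $A_\ell$. Distinct sequences $s$ define non-proportional linear forms in these vectors, because distinct members of $\Sigma$ are non-proportional. The values of these forms are thus uniform and pairwise independent. Each $\xi_s$ has mean zero and variance $q-1$.

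(ii) The imitator first reports the level-$\ell$ initial type. He then reports his first $\ell$ shocks and sums truthfully. At dates $1,\dots,L$, he draws $\hat z_\tau$ uniformly from $\{z:s_\tau(z)=e_{\ell+1,\tau}\}$. At later dates he draws it uniformly from $\mathbb F_q^r$.

The fibers of $s_\tau$ have equal size and $e_{\ell+1,\tau}$ is a fresh uniform variable, so the reports have the level-$\ell$ law. True and reported values agree on tests with $j\le\ell+1$. Reported values vanish on the remaining tests. His last sum at date $L$ is $\sum_\tau s_\tau(\hat z_\tau)$, which gives the stated prize value. ∎

Define a mechanism $g_s$ as follows. Let $\hat\ell$ be the level of the initial report.

- At each date $1\le\tau\le L$ and for each $j\le\min\{\hat\ell+1,k-1\}$, sell one good $(j,s_\tau,a_{j,\tau})$ at price $H$. Choose the one that the current report values, or take $a_{j,\tau}=0$ if there is none.
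- Put $Y_j=\sum_{\tau=1}^La_{j,\tau}$. At date $L$, sell the prize at price $q^{2\hat\ell}$ if $Y_1=\dots=Y_{\hat\ell}=0$ and either $\hat\ell=k-1$ or $Y_{\hat\ell+1}\ne0$.

There are no other allocations or payments.

**Lemma B.2.** *The mechanism $g_s$ is rent-free.*

*Proof.* A truthful buyer pays exactly his value for everything he receives. Now fix any type path, of level $\ell$, and any report sequence. No test purchase gives positive utility.

If the buyer ever buys a worthless test, he loses at least $\gamma^LH$, which the prize cannot exceed. Suppose that he does not. If $\ell\le\hat\ell$, his prize value is at most its price. If $\ell>\hat\ell$, then $Y_{\hat\ell+1}$ equals his true sum $y_{\hat\ell+1}$, so the prize is sold only when it is worthless to him. ∎

**Proof of Theorem 4.1.** For $k=q=2$, level $0$ has $2^r$ types and level $1$ has four. Moreover $H=4$ and $R=2^r-1=K-5$. After closing every good for level $1$, each schedule gives an insider instance, by Lemma B.1(ii).

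(a) Use $g_s$, except that an initial report of level $1$ leads to no allocation and no payment. This mechanism is still rent-free. Its three states are "level $1$" and "level $0$" with either value of the running sum. Tests earn zero profit. The prize is sold at price $1$ with probability $1/4$.

(b) By Lemma B.1(ii), $w=2(1+\xi_s)$. Lemma 3.2 gives
$$\Pi+U\le\gamma^L\,|\mathbb E[\xi_sx_*^\theta]|+\varphi .$$
The expectation is under the level-$0$ law, which does not depend on $s$. For each $s$, choose $\theta_s$ to maximize the absolute value. By Lemmas B.1(i) and 3.3, these maxima average at most $\sqrt{W/R^L}$. Some $s$ does no better than the average. ∎

**Proof of Theorem 4.2.** The level probabilities are $\omega_\ell=(1-1/q)q^{-\ell}$ for $\ell<k-1$ and $\omega_{k-1}=q^{-(k-1)}$.

(a) Under $g_s$, a level $\ell<k-1$ contributes
$$\gamma^L\omega_\ell\, q^{2\ell}q^{-\ell}(1-1/q)=\gamma^L(1-1/q)^2$$
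to profit. The top level contributes $\gamma^L$.

(b) Fix $s$ and an interim IR mechanism, and let $x_*$ be its prize allocation at date $L$. Under the level-$\ell$ law, put $\bar x_\ell=\mathbb E[x_*\mid A_\ell]$ and, for $\ell<k-1$, $\eta_\ell=\mathbb E[\xi_sx_*\mid A_\ell]$. Then $Q_\ell=\gamma^Lq^\ell\bar x_\ell$, so (1) gives
$$\Pi+U\le\gamma^L\Big(\bar x_{k-1}+(1-1/q)\sum_{\ell<k-1}\bar x_\ell\Big)-\sum_\ell\omega_\ell D_\ell.\tag{3}$$

When level $\ell+1$ imitates level $\ell$, Lemma B.1(ii) gives $\hat Q=\gamma^Lq^{\ell+1}(\bar x_\ell+\eta_\ell)$. By Lemma 3.1,
$$q^{-\ell-1}(U_{\ell+1}-U_\ell)\ge\gamma^L\big((1-1/q)\bar x_\ell+\eta_\ell\big)-q^{-\ell-1}(D_\ell+\varphi_{\ell+1}).\tag{4}$$
Summation by parts gives
$$U=U_0+\sum_{\ell<k-1}q^{-\ell-1}(U_{\ell+1}-U_\ell),$$
and the level-$0$ payoff $U_0$ is nonnegative by interim IR. We also have $q^{-\ell-1}\le\omega_\ell$, $q^{-\ell-1}\le2\omega_{\ell+1}$ and $\sum_\ell\omega_\ell\varphi_\ell=\varphi$. Summing (4) and subtracting from (3) therefore yields
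$$\Pi\le\gamma^L\Big(1+\sum_{\ell<k-1}|\eta_\ell|\Big)+2\varphi .$$

For each $s$, choose $\theta_s\in\Theta$ to maximize $\sum_\ell|\eta_\ell|$. Apply Lemmas B.1(i) and 3.3 separately to each level. The maxima average at most $(k-1)\sqrt{(q-1)W/R^L}$, which proves (b).

(c) Let $G(t)$ be the expected value of $\sum_\tau\gamma^\tau\sum_j(v_j(t_\tau)-c_j^\tau)^+$ when the chain starts at $t$. By IR, the optimum is at most $\mathbb E[G(t_0)]$. Some initial type $t^*$ has $\omega(t^*)G(t^*)\ge\mathbb E[G(t_0)]/k$.

Admit the buyer, for a fee $G(t^*)$, exactly when $G(\hat t_0)\ge G(t^*)$. Sell an admitted buyer, at cost, every good whose reported value exceeds its cost. Truthful reporting gives him $(G(t_0)-G(t^*))^+$, and no strategy gives more. The profit is at least $\omega(t^*)G(t^*)$. Outcomes depend only on $(\tau,\hat t_0,\hat t_\tau)$, and payments are bounded in terms of $T$ and the values. ∎

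### B.3 Short-Range Dependence

**Proof of Theorem 4.3.** The two families of types in the statement are functions of disjoint sets of independent variables, so they are independent. Write $\chi_s=\prod_{\tau=1}^Lb_\tau^{s_\tau}$. These $2^L$ functions are orthonormal.

(a) Let $\hat a_\tau$ and $\hat b_\tau$ be the last two coordinates of the date-$\tau$ report. The mechanism makes the following sales.

- At date $0$, it sells start good $\hat a_0$ at price $4$.
- At date $1\le\tau\le L$, it sells link good $(s_\tau,\hat b_\tau,\hat a_\tau-\hat b_\tau^{s_\tau}\hat a_{\tau-1})$ at price $4$.
- At date $L$, it also sells prize $(\chi_s(\hat b),\hat a_L)$ at price $1$.

It remembers only the last $\hat a$ and a running product, so it has six states. A truthful buyer always pays his value, and the profit is $\gamma^L$.

A worthless start or link good loses the buyer at least $4\gamma^L$, while the prize gains him at most $3\gamma^L$. Suppose that he buys no such good, and put $\Delta_\tau=\hat a_\tau-a_\tau$. Then $\Delta_0\in\{0,1\}$, and for $1\le\tau\le L$ we have $\hat b_\tau=b_\tau$ and $\Delta_\tau=b_\tau^{s_\tau}\Delta_{\tau-1}$. Hence $\Delta_L\in\{0,\chi_s\}$, and his prize is worth at most $1$. The mechanism is rent-free.

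(b) We let the whole population imitate itself. Put $\Delta_{-1}=0$, $\Delta_0=1$ and $\Delta_\tau=b_\tau^{s_\tau}\Delta_{\tau-1}$ for $\tau\ge1$, with $s_\tau=0$ after date $L$. The buyer sets $\hat a_\tau=a_\tau+\Delta_\tau$ and reports $(\hat a_{\tau-1},\hat a_\tau,b_\tau)$.

Conditional on all the signs, the $\hat a_\tau$ are independent and uniform, so the reports have the law of the types. The start good $\hat a_0$ has true value $4$. The recursion for $\Delta$ preserves the value of every link good with $\sigma=s_\tau$. This is therefore an imitation.

Let $x_y$ be the allocation of prize $(y,\hat a_L)$ at date $L$. Its reported value is $1$. Since $\Delta_L=\chi_s$, its true value is $2-2y\chi_s$. Lemma 3.1 gives $-D\le\varphi+Q-\hat Q$, so by (1),
$$\Pi+U\le2Q-\hat Q+\varphi=2\gamma^L\,\mathbb E[\chi_s(x_{+1}-x_{-1})]+\varphi .$$
Choose $\theta_s$ to maximize this expectation, and apply Lemma 3.3 to $x_{+1}$ and to $x_{-1}$. The maxima average at most $2\sqrt{W/2^L}$, which proves (b).

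(c) We use Rochet's theorem (1987). On a finite type set, an allocation rule $\bar x$ has payments that make truthful reporting optimal if and only if
$$\sum_iv(t^i)\cdot\big(\bar x(t^{i+1})-\bar x(t^i)\big)\le0\tag{5}$$
for every cycle of distinct types $t^1,\dots,t^p$, where $t^{p+1}=t^1$.

Let $g$ be BIC and ex-ante IR. Fix $\tau$, let $\mu$ be the law of $t_\tau$, and set $\bar x(t)=\mathbb E[x(t_0,\dots,t_{\tau-1},t)]$ on the support of $\mu$. Take a cycle in this support and a small $\lambda>0$. At date $\tau$ only, let type $t^i$ report $t^{i+1}$ with probability $\lambda/\mu(t^i)$.

By independence, this deviation preserves the law of the report path. It therefore preserves expected payments, and expected values at all other dates. Its gain is $\gamma^\tau\lambda$ times the left side of (5), so (5) holds.

Implement $\bar x$ by a menu, and assign types outside the support their favorite option. Shift all prices so that the buyer's expected reward is zero. These prices are bounded in terms of the values alone. Using such a menu at every date is BIC and ex-ante IR. Expected surplus is unchanged, so the profit is $\Pi(g)+U(g)\ge\Pi(g)$. Outcomes depend only on $(\tau,\hat t_\tau)$. ∎

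### B.4 Compression

**Proof of Theorem 5.1.** (a) An outsider's type is a pair $(i,e)\in\mathbb Z_n\times\{0,1\}$, drawn uniformly and independently at every date. An insider's type is a triple $(i,e,y)$. His bits $e_\tau$ are independent and uniform. His counter starts uniform, independently of the bits, and increases by one modulo $n$ at each date. He sets $y_\tau=e_\tau$ when $\tau=0$ or $i_\tau=0$, and otherwise keeps $y_\tau=y_{\tau-1}$. There are $6n$ types. Reading $i_n$ in $\{0,\dots,n-1\}$, we have $y_n=e_{n-i_n}$.

There are two bit goods and $n$ index goods. The buyer values the bit good $e$ and the index good $i$ at $4$, and the others at zero. The prize is worth $1$ to outsiders and $4(1-y)$ to insiders. For outsiders, bit goods are tests at dates $1,\dots,n$, index goods are tests at date $n$, and the prize is free at date $n$. Everything else is closed.

An insider imitates by reporting outsider types with his true bits. He reports his true counter at date $n$, and fresh uniform indices at all other dates. Since $i_n$ is uniform and independent of the bits, this is an imitation. We thus have an insider instance.

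The benchmark mechanism excludes a buyer whose initial report is an insider type. It sells anyone else the reported bit good at dates $1,\dots,n$ and the reported index good at date $n$, each at price $4$. It sells the prize at price $1$ exactly when $\hat e_{n-\hat i_n}=1$. A worthless test costs more than the prize can gain. An insider who buys no worthless test receives the prize only when $y_n=1$, and an outsider never gains from the prize. The mechanism is rent-free and earns $\gamma^n/4$.

Now take any mechanism with $M$ memory states. Along the imitation, its prize allocation has the form $X(\Phi,e_n,i_n)$, where $\Phi$ is the statistic of the earlier reports. The index $i_n$ is independent of $(\Phi,e_1,\dots,e_n)$. Put $\zeta_i=2e_{n-i}-1$, so that $1-w/2=\zeta_{i_n}$. The $\zeta_i$ are independent unbiased signs, and
$$\mathbb E[(1-w/2)x_*]=\frac1n\,\mathbb E\sum_{i=0}^{n-1}\zeta_i\big(X(\Phi,e_n,i)-\tfrac12\big)\le\frac1n\,\mathbb E\max_{\phi,e}Z_{\phi,e},$$
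where $Z_{\phi,e}=\sum_i\zeta_i\big(X(\phi,e,i)-\tfrac12\big)$.

There are at most $2M$ pairs $(\phi,e)$, and each satisfies $\mathbb E\exp(\lambda Z_{\phi,e})\le\exp(\lambda^2n/8)$. By Jensen's inequality, for every $\lambda>0$,
$$\mathbb E\max_{\phi,e}Z_{\phi,e}\le\frac{\ln(2M)}{\lambda}+\frac{\lambda n}{8}.$$
The minimum of the right side is $\sqrt{n\ln(2M)/2}$. Lemma 3.2 completes the proof.

(b) For a history $h$ of $\tau$ reports, define three vectors indexed by the true type at date $\tau$. The vector $V_h$ gives the buyer's optimal continuation payoff under $g$. The vectors $U_h$ and $\Pi_h$ give the two parties' continuation payoffs under truthful reporting. All entries lie in $[-BT,BT]$ and vanish at $\tau=T$. Writing $u$ for the buyer's one-period reward,
$$V_h(t)=\max_{\hat t}\Big\{u\big(t,g(h\hat t)\big)+\gamma\sum_{t'}F(t'\mid t)\,V_{h\hat t}(t')\Big\}.$$
The other two vectors satisfy the corresponding recursions with $\hat t=t$. Each recursion is nonexpansive in the supremum norm.

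Partition $[-BT,BT]^{3K}$ into $\lceil4BT^2/\varepsilon\rceil^{3K}$ cubes of side at most $\varepsilon/(2T)$. At each date, choose one representative history for each cube that contains some $(V_h,U_h,\Pi_h)$. The new mechanism's state is a representative $h$. On report $\hat t$, it chooses $g(h\hat t)$ and moves to the representative of the cube of $h\hat t$.

By backward induction, its three continuation vectors at a date-$\tau$ state $h$ are within $(T-\tau)\varepsilon/(2T)$ of $V_h$, $U_h$ and $\Pi_h$. At date $0$, each error is at most $\varepsilon/2$. Since $g$ is BIC, the new exploitability is at most $\varepsilon$. An unconditional rebate of $\varepsilon/2$ at date $0$ restores ex-ante IR without changing incentives. The total loss in profit is at most $\varepsilon$. ∎
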